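\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{asu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Pooled runs of localized Metropolis-within-Gibbs match every local estimator on model-generated data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For inverse problems of locally interacting differential equations in dimension $n$, Liu and Tong reduced the cost of a Metropolis-within-Gibbs (MwG) sweep to $O(n)$. This yields a linear cost method only if the number of sweeps stays bounded as $n$ grows. We prove a result of this kind with no assumption on the shape or the correlations of the posterior. The model is a lattice stochastic differential equation in any spatial dimension, with Lipschitz drift, additive noise, independent sub-Gaussian prior blocks, and local observations in Gaussian noise. The data are generated by the model, and errors are averaged over data and sites. We show that the average of several independent runs, with a universal sequence of lengths, estimates bounded Lipschitz local statistics as well as any method that uses a fixed window of data, up to an error that vanishes uniformly in $n$. For translation invariant models observed on a cube that does not wrap around the torus, it converges to the exact posterior expectation uniformly in $n$. This holds at every noise level, for unobserved components, and for posteriors with long-range order. The run lengths grow like a tower of exponentials. Two planar examples limit what can be improved. For translation invariant models, the number of runs needed has no computable bound. Without translation invariance, no polynomial time algorithm approximates posterior expectations in general, if learning parity with noise is hard.
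\end{abstract}

\section{Introduction}

\subsection{Inverse problems and linear cost MCMC}
A basic task in data assimilation is to infer the state of a spatially extended system from partial and noisy measurements. The Bayesian answer is a posterior distribution whose dimension $n$ is proportional to the size of the domain. Writing down one state already costs $O(n)$, so this is the best scaling that a Markov chain Monte Carlo (MCMC) method can have.

Liu and Tong \cite{LT} proposed a way to reach it for differential equations with short-range interactions. Their accelerated Metropolis-within-Gibbs sampler (a-MwG) changes one block at a time and solves the equation again only near that block. A sweep through all blocks then costs $O(n)$, and they bounded the error of a single local solve. They expected the whole inverse problem to cost $O(n)$, on the premise that the posterior is spatially localized and that a bounded number of sweeps therefore suffices. This paper asks what remains true when that premise is removed.

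\subsection{Spatial localization and its failure}
Dimension independent convergence of Gibbs-type samplers is known for Gaussian targets with banded structure \cite{MTM}, for block-wise log-concave targets \cite{TMM}, and for well-conditioned strongly log-concave targets \cite{ALZ}. The sufficient conditions for locality in \cite{CLT} also imply strong log-concavity, and the analysis of local particle filters in \cite{RvH1} requires weak interactions. For hierarchical models, \cite{ARZ} obtains dimension independent mixing from the asymptotics of the posterior under the data-generating law.

A nonlinear flow over a fixed time interval need not satisfy any such condition. In two or more spatial dimensions, localization itself can fail. Independent variables can acquire long-range order when they are conditioned on noisy local observations \cite{RvH2,AMMSS}, and Section \ref{sec:ex} shows that this happens for differential equations. In that regime one cannot expect a local sampler to forget its starting point in bounded time, even at a single site.

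Two earlier works address inference without fast mixing. El Alaoui and Montanari \cite{EM} study discrete models on amenable graphs. They show that exact posteriors on bounded windows are nearly optimal if a fraction $\varepsilon$ of the unknowns is revealed, for almost every $\varepsilon$. They do not analyze a Markov chain. Liu, Mohanty, Raghavendra, Rajaraman and Wu \cite{LMRRW} show that slowly mixing chains become locally stationary. They deduce weak recovery in polynomial time for spiked matrix and block models, and ask whether Glauber dynamics can be computationally optimal for inference.

\subsection{Optimality without localization}
We replace all hypotheses on the posterior by one on the data, namely that they are generated by the model. The drift is Lipschitz, the forcing is additive, and the prior blocks are independent and sub-Gaussian. The spatial dimension, the Lipschitz constants, the time horizon and the noise level are arbitrary but fixed. All errors are averages over data and sites. We prove the following.
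\begin{enumerate}
\item After $K$ sweeps, the pair (sample, data) has nearly the law of the pair (truth, data) on windows of radius $(\log K)^{c}$, uniformly in $n$ (Theorem \ref{thm:cal}).
\item Pool $J$ independent runs, whose lengths follow a fixed and rapidly growing sequence. For bounded Lipschitz local statistics and every fixed $r$, the result is as accurate as the best estimator that uses the data within distance $r$, up to $O(J^{-1/2})$ uniformly in $n$ (Theorem \ref{thm:main}).
\item Suppose the model is translation invariant and the sensors fill a cube that leaves a gap in the torus. Then the pooled estimate converges to the exact posterior expectation uniformly in $n$. Any prescribed accuracy thus costs $O(n)$ (Theorem \ref{thm:hom}).
\item In the plane, the number of runs needed in the third statement has no computable bound in terms of the model (Theorem \ref{thm:undec}). If translation invariance is dropped, then no polynomial time algorithm can approximate posterior expectations in general, assuming that learning parity with noise is hard (Theorem \ref{thm:lpn}).
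\end{enumerate}
There is no exceptional set of noise levels, no side information and no observability condition. We do not claim mixing in total variation. We also note that the best estimator on a fixed window can be approximated at linear cost by brute force. What is new is that a-MwG achieves the same accuracy for all windows, although it conditions on all the data and may spend its entire run in a metastable state.

The proof uses the entropy dissipation method of Holley \cite{Hol}, in a form close to the one-block estimate of \cite{GPV} and to the local stationarity of \cite{LMRRW}. It also uses the fact behind the Gibbs variational principle, that boundary conditions have negligible entropy per site \cite{Geo}. Averaging over widely separated scales is the device of the Banach--Saks theorem, and appears in the theory of metastates \cite{NS}. Our contribution is to show that, on model-generated data, these tools turn the errors of successive runs into nearly orthogonal random variables.

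\subsection{Organization and preliminaries}
Section \ref{sec:setup} describes the model and the sampler. Section \ref{sec:main} states the positive results, Section \ref{sec:ex} presents the two planar examples, and Section \ref{sec:con} concludes. The Appendix contains the proofs.

The sites form the torus $V=(\mathbb Z/N\mathbb Z)^d$, and $m=N^d$. Each site carries $b$ components, so $n=bm$. We write $|u-v|$ for the $l_\infty$ distance on $V$ and $B(v,r)$ for the closed ball. For a family $\omega=(\omega_v)$ and $A\subset V$, the restriction to $A$ is $\omega_A$, and $\omega^{[A]}$ equals $\omega$ on $A$ and zero elsewhere. The supremum norm of a path is $\|\cdot\|$, and $\|\omega\|_A^2=\sum_{v\in A}\|\omega_v\|^2$. Relative entropy and total variation distance are $\KL$ and $\TV$. For random variables $(a_v)$ and $\cO\subset V$, let
\[
\tn{a}_{\cO}=\Big(\frac1m\sum_{v\in\cO}\E\, a_v^2\Big)^{1/2}.
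\]
The number of applications of $\log_2$ that bring $r$ to at most $1$ is $\log^*r$. In Theorems \ref{thm:cal}--\ref{thm:hom} and their proofs, $C$ denotes constants that depend only on the parameters $d,b,b',R,T,C_0$ introduced below.

\section{Problem setup}\label{sec:setup}

\subsection{Inverse problem for a lattice SDE}
Consider the stochastic differential equation (SDE) $dx_v=f_v(t,x)\,dt+\sigma_v(t)\,dW_v$, with $x_v\in\mathbb R^b$ and $t\in[0,T]$. We write it as
\begin{equation}\label{eq:sde}
x_v(t)=\omega_v(t)+\int_0^tf_v(s,x(s))\,ds,\qquad \omega_v(t)=x_v(0)+\int_0^t\sigma_v(s)\,dW_v(s).
\end{equation}
We call $\omega_v$ the input at $v$ and denote the solution by $x=\Phi(\omega)$. For an ordinary differential equation (ODE), the input is just the initial condition. The data are
\begin{equation}\label{eq:obs}
y_v=g_v(\omega^*)+\xi_v\in\mathbb R^{b'},\qquad g_v=h_v\circ\Phi .
\end{equation}
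Here $\omega^*$ is the true input and the $\xi_v$ are independent standard Gaussian vectors, independent of $\omega^*$. The noise level is absorbed in $h_v$. The usual example is $h_v(x)=H_vx_v(T)$, and $h_v=0$ means that $v$ has no sensor.

A function of $x$ is \emph{local at $v$} if it depends only on $x_{B(v,R)}$, is $C_0$-Lipschitz for the norm $\max_u\|x_u\|$, and has norm at most $C_0$ at $x=0$.

\begin{asu}\label{asu:model}
The functions $h_v$ and $f_v(t,\cdot)$ are local at $v$, and $f_v$ is measurable in $t$. The truth $\omega^*$ is drawn from a product prior $\mu=\bigotimes_v\mu_v$ with $\int\exp(\|\omega_v\|^2/C_0)\,d\mu_v\le2$.
\end{asu}

No smallness of $C_0$ or $T$ is required. The posterior is
\[
\pi(d\omega)\propto e^{-U(\omega,y)}\mu(d\omega),\qquad U(\omega,y)=\frac12\sum_{v}|y_v-g_v(\omega)|^2 .
\]
A \emph{statistic} is a family $\varphi_v=F_v\circ\Phi$, where $F_v$ is local at $v$ and takes values in $[-1,1]$. It may involve unobserved components and any times in $[0,T]$. Unbounded quantities, such as a coordinate of $x_v(0)$, can be clipped first, since the prior has light tails. The goal is to compute $\pi(\varphi_v)=\E[\varphi_v(\omega^*)\mid y]$.

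\subsection{a-MwG and its computational complexity}
The sampler stores an input $\omega$ and a trajectory $z$ that approximates $\Phi(\omega)$. Let $\tilde U(z)=\frac12\sum_u|y_u-h_u(z)|^2$. A run with $K\ge2$ sweeps and radius $L$ proceeds as follows.
\begin{enumerate}
\item Draw $\omega\sim\mu$, and set $z=\Phi(\omega)$.
\item For $k=1,\dots,K$, apply steps 3--5 once to each site $v$, in an order fixed in advance. Then record $\omega^k=\omega$.
\item Obtain $\omega'$ from $\omega$ by replacing $\omega_v$ with a new draw from $\mu_v$.
\item Let $z'_u=z_u$ for $u\notin B(v,L)$. Find $z'_u$ for $u\in B(v,L)$ by solving \eqref{eq:sde} at these sites with input $\omega'$.
\item Replace $(\omega,z)$ by $(\omega',z')$ with probability $\min\{1,e^{\tilde U(z)-\tilde U(z')}\}$.
\end{enumerate}
The random numbers of the run are independent of $(\omega^*,y)$. For an ODE with a product prior, this is Algorithm 1 of \cite{LT}. For an SDE we update the Brownian path at $v$ together with $x_v(0)$, whereas \cite{LT} averages over a fixed set of paths. The stored trajectory is never recomputed globally. Steps 4 and 5 involve $O(L^d)$ sites, so a run costs $O(KL^dn)$, counting the integration of one site as one operation.

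We say that the order is \emph{parallel} if $V$ is split into at most $(4L+8R+1)^d$ classes, treated one after another, and sites of the same class are more than $2L+4R$ apart. Greedy coloring gives such a splitting. This is the parallelization suggested in \cite{LT}. An update at $v$ reads only from $B(v,L+2R)$ and writes only to $B(v,L)$. Hence, for a parallel order, each $\omega_u^k$ is a function of the random numbers of the run and of the data within distance
\begin{equation}\label{eq:range}
K(4L+8R+1)^d(2L+2R)
\end{equation}
of $u$.

\section{Convergence without spatial localization}\label{sec:main}

\subsection{Local calibration of one run}
The first result compares the sample with the truth, jointly with the data.

\begin{thm}\label{thm:cal}
Let Assumption \ref{asu:model} hold and let $p=2(d+1)(d+2)$. There is a constant $C$ with the following property. Let $r\ge1$ be an integer, $\log K\ge Cr^p$ and $L\ge9\log K$. Run a-MwG in any order, and let $k$ be uniform on $\{1,\dots,K\}$. Then
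\[
\frac1m\sum_{v\in V}\TV\Big(\Law\big(\omega^k_{B(v,r)},y_{B(v,r)}\big),\ \Law\big(\omega^*_{B(v,r)},y_{B(v,r)}\big)\Big)\le\frac Cr .
\]
\end{thm}

The reason is as follows. The chain has only $O(m)$ entropy to dissipate, so it soon reaches equilibrium inside a typical box, under some unknown boundary condition. Changing that boundary condition to the true one costs little entropy per site. This says little for fixed data, because a small entropy cost is enough to select a different phase. But jointly with the data, the true law is a product measure in the variables $(\omega^*_v,\xi_v)$. Relative to a product measure, small entropy per site does control local marginals.

\subsection{Pooling runs of different lengths}
Theorem \ref{thm:cal} allows a run to have a large error for the data at hand. However, this error is nearly orthogonal to all functions of nearby data. By \eqref{eq:range}, the bias of a much shorter run is such a function. So the errors of runs with very different lengths cancel on average.

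Fix, for all models, the schedule
\begin{equation}\label{eq:schedule}
K_1=2,\qquad K_{j+1}=2^{2^{K_j}},\qquad L_j=\lceil9\log K_j\rceil .
\end{equation}
Perform $J$ independent runs on the same data. Run $j$ has parameters $(K_j,L_j)$, a parallel order, and samples $\omega^{j,k}$. Define
\[
\bar\varphi^j_v=\frac1{K_j}\sum_{k=1}^{K_j}\varphi_v(\omega^{j,k}),\qquad \hat\varphi^J_v=\frac1J\sum_{j=1}^J\bar\varphi^j_v .
\]
Evaluating the statistic takes at most one global solve per sweep, so the total cost is $O(K_JL_J^dn)$. The benchmark is
\[
\psi^r_v=\E\big[\varphi_v(\omega^*)\mid y_{B(v,r)}\big].
\]
In mean square, this is the best approximation of $\pi(\varphi_v)$ among all estimators, randomized or not, that use only the data within distance $r$.

\begin{thm}\label{thm:main}
Under Assumption \ref{asu:model}, for every statistic $\varphi$, every $\cO\subset V$ and all integers $J,r\ge1$,
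\[
\tn{\hat\varphi^J-\pi(\varphi)}_{\cO}\le\tn{\psi^r-\pi(\varphi)}_{\cO}+\frac C{\sqrt J}+\frac{2\log^*r}J .
\]
\end{thm}

The estimator does not depend on $r$, and the constant in front of the benchmark is one.

\subsection{Translation invariant models}
We call a problem \emph{homogeneous} if $f_v$, $\mu_v$ and $F_v$ are translates of objects that do not depend on $N$, and the sensors are placed as follows. There is a cube $\cO\subset V$ with side between $N/2$ and $N-\sqrt N$. For $v\in\cO$ the map $h_v$ is the translate of a fixed map, and for $v\notin\cO$ it is zero. The sensors may thus cover all but a vanishing fraction of the torus. Let
\[
\mathrm{Err}(J)=\sup_{N,\,\cO}\ \frac1{|\cO|}\sum_{v\in\cO}\E\big(\hat\varphi^J_v-\pi(\varphi_v)\big)^2 .
\]

\begin{thm}\label{thm:hom}
For every homogeneous problem that satisfies Assumption \ref{asu:model}, $\mathrm{Err}(J)\to0$ as $J\to\infty$. In particular, for each $\epsilon>0$, mean square error $\epsilon$ per site of $\cO$ is reached at cost $O(n)$.
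\end{thm}

The proof compares the torus with the same system on $\mathbb Z^d$, observed everywhere. The gap around $\cO$ is needed for this comparison. For the infinite system we write
\[
\cR_r=\E\big(\varphi_0-\E[\varphi_0\mid y_{B(0,r)}]\big)^2,\qquad \cR_\infty=\E\big(\varphi_0-\E[\varphi_0\mid y]\big)^2 .
\]

Theorems \ref{thm:cal}--\ref{thm:hom} also hold for the Euler--Maruyama discretization of \eqref{eq:sde} and its posterior. The constants do not depend on the step size, because inequality \eqref{eq:onesite} below is unchanged.

\section{Two planar examples}\label{sec:ex}
Both examples are ODEs with $d=2$, $R=T=1$ and a standard Gaussian prior. They have two kinds of coordinates. A \emph{static} coordinate has zero drift and is not observed. An \emph{output} is observed at time $1$, and its drift, called its \emph{signal}, is a bounded Lipschitz function of nearby static coordinates. The observation of an output is therefore its signal plus an independent $\mathcal N(0,2)$ noise.

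Fix a large integer $G$, and let $\sat(t)=\max\{-1,\min\{1,Gt\}\}$. A \emph{spin field} on a region consists of one static coordinate $\theta_u$ per site, and one output with signal $G\,\sat(\theta_u)\sat(\theta_{u'})$ per nearest-neighbor edge $uu'$. These outputs reveal most signs $\sgn(\theta_u)$, up to one global sign (Lemma \ref{lem:sync}). Both examples make that global sign difficult to find.

\subsection{A homogeneous model with no computable rate}
Consider a finite set of Wang tiles that contains a blank tile with four sides of the same color. A \emph{finite tiling} is a valid tiling of the plane whose set of non-blank positions is finite and nonempty. Kari \cite{Kari} proved that the existence of a finite tiling is undecidable.

\begin{thm}\label{thm:undec}
From each tile set one can compute a homogeneous planar problem that satisfies Assumption \ref{asu:model}, with $\cR_\infty\le0.1$ if there is a finite tiling and $\cR_\infty\ge0.9$ otherwise. For these problems, $\min\{J:\mathrm{Err}(J)\le0.1\}$ is not bounded by any computable function of the tile set. The same is true of the radius needed by any local estimator to reach this error.
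\end{thm}

So no choice of schedule makes the rate in Theorem \ref{thm:hom} effective. When there is no finite tiling, the proof shows that $\E[\varphi_u\mid y]=0$ on $\mathbb Z^2$. Yet by Lemma \ref{lem:sync}, the product $\varphi_u\varphi_v$ can be predicted with probability close to one at every distance. Theorem \ref{thm:hom} thus covers posteriors with long-range order. Tilings were used for a related undecidability result on tensor networks in \cite{SMG}.

\subsection{An inhomogeneous model that encodes noisy parities}
We use a standard form of the learning parity with noise assumption \cite{BFKL}.

\begin{asu}\label{asu:lpn}
Let $A$ be a uniform $100k\times(k-1)$ matrix over $\mathbb F_2$, let $s$ be a uniform vector, and let $e$ have independent Bernoulli$(1/8)$ entries. No randomized polynomial time algorithm distinguishes $(A,As+e)$ from $(A,\text{uniform vector})$ with advantage $1/10$ for all large $k$.
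\end{asu}

\begin{thm}\label{thm:lpn}
There are $\epsilon_0>0$ and an explicit class of planar ODE problems, which satisfy Assumption \ref{asu:model} with common constants, such that the following holds under Assumption \ref{asu:lpn}. No randomized polynomial time algorithm, given the problem and the data, returns $\hat\varphi$ with $\tn{\hat\varphi-\pi(\varphi)}_V\le\epsilon_0$ for every problem in the class.
\end{thm}

As usual, an algorithm reads polynomially many digits of each real number. The theorem shows that the benchmark term in Theorem \ref{thm:main} cannot be removed by any efficient method. Applebaum, Ishai and Kushilevitz \cite{AIK} built spatially local one-way functions in the plane from a similar assumption. Here every output is also observed in noise.

\section{Conclusions}\label{sec:con}
On model-generated data, the linear cost anticipated in \cite{LT} does not depend on localization of the posterior. Under Assumption \ref{asu:model}, pooled runs of a-MwG match every local estimator, and for homogeneous problems they converge to the posterior expectation uniformly in the dimension. These are statements about scaling in $n$, and the schedule \eqref{eq:schedule} is not meant for practical use. We do not know whether its tower growth is necessary in Theorem \ref{thm:main}. The analysis does not cover multiplicative noise, the pseudo-marginal acceptance rule of \cite{LT}, or drifts that are not globally Lipschitz, such as that of the Lorenz 96 model.

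\section*{Appendix}

\subsection*{Auxiliary lemmas and their proofs}
We use the standard properties of relative entropy: the chain rule, convexity, data processing, Pinsker's inequality, and superadditivity when the reference measure is a product. Assumption \ref{asu:model} and the entropy inequality give, for $\Lambda\subset V$,
\begin{equation}\label{eq:entineq}
\int\|\zeta\|_\Lambda^2\,\nu(d\zeta)\le C\big(|\Lambda|+\KL(\nu\|\mu_\Lambda)\big).
\end{equation}
If $\nu\propto e^{-H}\mu_\Lambda$ and $\nu'\propto e^{-H'}\mu_\Lambda$, then
\begin{equation}\label{eq:sym}
\KL(\nu\|\nu')+\KL(\nu'\|\nu)=\nu(H'-H)-\nu'(H'-H).
\end{equation}
A \emph{configuration} is a pair $X=(\omega,y)$. We write $|X_w|=\|\omega_w\|+|y_w|$ and $\varrho_u(X)=y_u-g_u(\omega)$, so that $U=\frac12\sum_u|\varrho_u|^2$.

Let $\beta=2C_0e^R$ and $\|x_v\|_\beta=\sup_te^{-\beta t}|x_v(t)|$. Suppose that $x$ and $x'$ satisfy \eqref{eq:sde} at the site $v$, with inputs $\omega_v$ and $\omega'_v$. Integrating the Lipschitz bound gives
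\begin{equation}\label{eq:onesite}
\|x_v-x_v'\|_\beta\le\|\omega_v-\omega_v'\|+\tfrac12e^{-R}\max_{u\in B(v,R)}\|x_u-x'_u\|_\beta .
\end{equation}
The next lemma is a pathwise form of the propagation estimate in \cite{LT}.

\begin{lem}\label{lem:cone}
(a) If nonnegative numbers satisfy $E_v\le a_v+\frac12e^{-R}\max_{u\in B(v,R)}E_u$ for all $v\in V$, then $E_v\le2\max_ue^{-|u-v|}a_u$.

(b) We have $\|\Phi_u(0)\|\le C$ and $\|\Phi_u(\omega)-\Phi_u(\omega')\|\le C\sum_we^{-|u-w|}\|\omega_w-\omega'_w\|$. The same bounds hold for $g_u$ and $\varphi_u$, and
\begin{equation}\label{eq:res}
|\varrho_u(0)|\le C,\qquad|\varrho_u(X)-\varrho_u(X')|\le C\sum_we^{-|u-w|}|X_w-X'_w| .
\end{equation}
\end{lem}
\begin{proof}
Fix $v$ and let $M=\max_ue^{-|u-v|}E_u$. The hypothesis gives $M\le\max_ue^{-|u-v|}a_u+M/2$, which proves (a). Apply (a) to \eqref{eq:onesite} to get the bound on differences. The zero trajectory solves \eqref{eq:sde} for an input bounded by $C_0T$, which gives the bound on $\Phi_u(0)$. The rest follows from the locality of $h_u$ and $F_u$.
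\end{proof}

Let $o$ be a uniform site, independent of the truth, the data and the run. A random configuration $X$ is \emph{tempered} if $\E|X_{o+u}|^2\le C$ for every $u$. For example, $(\omega^*,y)$ is tempered. For $\Lambda\subset V$, write $(\zeta,X)$ for the configuration $X$ with its inputs on $\Lambda$ replaced by $\zeta$. The conditional posterior on $\Lambda$ is
\[
\Gamma_\Lambda(X)(d\zeta)\propto e^{-U(\zeta,X)}\mu_\Lambda(d\zeta).
\]

\begin{lem}\label{lem:bdry}
Let $\Lambda$ and $A$ be translates by $o$ of two disjoint deterministic sets. Let $X$ and $X'$ be tempered, and suppose that they agree outside $A$, apart from their inputs on $\Lambda$. Put
\[
\gamma_u=e^{-[\dist(u,\Lambda)+\dist(u,A)]/4},\qquad D=\sum_u\gamma_u,
\]
with $D=0$ if $A$ is empty.

(a) If $\zeta$ is drawn from $\Gamma_\Lambda(X)$, then $\E\|\zeta\|_\Lambda^2\le C|\Lambda|$.

(b) For any random $\zeta,\zeta'$ with $\E\|\zeta\|^2_\Lambda+\E\|\zeta'\|^2_\Lambda\le C|\Lambda|$,
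\[
\E\big|U(\zeta,X)-U(\zeta',X)-U(\zeta,X')+U(\zeta',X')\big|\le C\big(D+\sqrt{|\Lambda|D}\big).
\]

(c) $\E\,\KL(\Gamma_\Lambda(X)\|\Gamma_\Lambda(X'))\le C(D+\sqrt{|\Lambda|D})$.
\end{lem}
\begin{proof}
Label the sites relative to $o$.

(a) Let $H(\zeta)=U(\zeta,X)-U(0,X)$. Expand the squares and use \eqref{eq:res} and Young's convolution inequality. This gives
\[
-\sqrt P\,\|\zeta\|_\Lambda\le H(\zeta)\le\sqrt P\,\|\zeta\|_\Lambda+C\|\zeta\|_\Lambda^2,\qquad
P=C\sum_{v\in\Lambda}\Big(\sum_ue^{-|u-v|}|\varrho_u(0,X)|\Big)^2 .
\]
Since $X$ is tempered, $\E P\le C|\Lambda|$. Let $s=\int\|\zeta\|_\Lambda^2\,d\Gamma_\Lambda(X)$, which is finite because $\Gamma_\Lambda(X)$ has a bounded density. By \eqref{eq:entineq}, and \eqref{eq:sym} with $H'=0$, we have $s\le C(|\Lambda|+P+\sqrt{Ps})$. Hence $s\le C(|\Lambda|+P)$.

(b) Define
\begin{gather*}
a_u=C\sum_{v\in\Lambda}e^{-|u-v|}(\|\zeta_v\|+\|\zeta'_v\|),\qquad
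b_u=C\sum_{w\in A}e^{-|u-w|}(|X_w|+|X'_w|),\\
c_u=C+C\sum_we^{-|u-w|}(|X_w|+|X'_w|).
\end{gather*}
By \eqref{eq:res}, exchanging $\zeta$ and $\zeta'$ changes $\varrho_u$ by at most $a_u$, and exchanging $X$ and $X'$ changes it by at most $b_u$. In all four configurations $|\varrho_u|\le c_u+a_u$. So the site $u$ contributes at most
\[
2\min\{a_u,b_u\}(c_u+a_u)\le2c_u\sqrt{a_ub_u}+2a_ub_u .
\]
We have $\E c_u^2\le C$ and $\E b_u^2\le Ce^{-\dist(u,A)}$. Write $\E a_u^2=s_u^2e^{-\dist(u,\Lambda)}$. Young's inequality gives $\sum_us_u^2\le C|\Lambda|$. By Cauchy--Schwarz, the mean contribution of $u$ is at most $C(1+s_u)\gamma_u$. Sum over $u$ and use $\sum_u\gamma_u^2\le D$.

(c) Draw $\zeta$ from $\Gamma_\Lambda(X)$ and $\zeta'$ from $\Gamma_\Lambda(X')$, and combine \eqref{eq:sym} with (a) and (b).
\end{proof}

The last auxiliary lemma is used only for the planar examples. It is a Peierls argument of the kind in \cite{DKLP,RvH2}; see also \cite{AMMSS}. An output with signal $G\prod_i\sat(t_i)$ \emph{fails} if some $|t_i|<1/G$, or if its noise has size at least $G$. If it does not fail, its observation has the sign of $\prod_it_i$.

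\begin{lem}\label{lem:sync}
Let $\delta>0$. The following holds when $G$ is large enough, for all large $w$. For a spin field on a square of side $5w$, there are signs $\hat\theta_u$, computed from the edge observations, and a random sign $t$ with this property. Call a site of the central square of side $3w$ \emph{bad} if $\hat\theta_u\ne t\,\sat(\theta_u)$. Then each site is bad with probability at most $\delta$. With probability $1-O(1/w)$, at most $\delta w^2$ sites are bad.
\end{lem}
\begin{proof}
Choose $\hat\theta$ to minimize the number of edges on which $\hat\theta_u\hat\theta_{u'}$ differs from the sign of the observation. An edge fails with probability $q=O(1/G)$, and edges with no common endpoint fail independently. Call a self-avoiding dual path or circuit \emph{faulty} if at least half of its edges fail. Each edge touches at most six others, so a given path of length $j$ is faulty with probability at most $2^jq^{j/14}$. For large $G$, with probability $1-O(w^22^{-\sqrt w})$, no faulty path or circuit has length $\sqrt w$ or more. Call this event $\mathcal G$.

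Let $\mathcal B$ be the set of central sites that have $|\theta_u|<1/G$ or are enclosed by a faulty circuit shorter than $\sqrt w$. Summing over circuits shows that a site lies in $\mathcal B$ with probability at most $\delta/20$ when $G$ is large. These events are independent at distances above $3\sqrt w$. By Chebyshev's inequality, $|\mathcal B|\le\delta w^2$ with probability $1-O(1/w)$.

It remains to show that, on $\mathcal G$, the sign $\hat\theta_u\sgn(\theta_u)$ is the same at all central sites outside $\mathcal B$. Suppose it differs at $u$ and $u'$. The edges across which it changes contain a minimal cut between $u$ and $u'$. By planar duality, this cut is a dual circuit, or a dual path with both ends on the boundary. On each edge of the cut that does not fail, $\hat\theta$ disagrees with the observation. Flipping $\hat\theta$ on one side cannot reduce the number of disagreements, so the cut is faulty. It is therefore shorter than $\sqrt w$. A path that short cannot reach the central square from the boundary. So the cut is a circuit around $u$ or $u'$, and one of them lies in $\mathcal B$.
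\end{proof}

\subsection*{Main lemmas and their proofs}
In this part we consider one run with $K\ge2$ and $L\ge9\log K$. Number its updates $i=1,\dots,Km$. Let $v_i$ be the site of update $i$, and let $\nu_i$ be the law of the input after update $i$, given $y$. Thus $\nu_0=\mu$. We omit $y$ from $U$ when it is fixed.

We first bound the error accumulated in the stored trajectory. The argument is the weighted norm contraction familiar from waveform relaxation \cite{LRS}.

\begin{lem}\label{lem:cache}
At update $i$, let $\eta_i=|[\tilde U(z')-\tilde U(z)]-[U(\omega')-U(\omega)]|$. Then $\E\eta_i\le CK^{-2}$.
\end{lem}
\begin{proof}
Let $q_w$ be $1+|y_w|$ plus the largest norm of the $K+1$ inputs drawn at $w$ during the run. Let $Q_u=\sum_we^{-|u-w|/2}q_w$. Then $\E Q_u^2\le CK$ and $Q_{u'}\le e^{|u-u'|/2}Q_u$. Let $E_u$ be the largest value of $\|z_u-\Phi_u(\omega)\|_\beta$ during the run.

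Fix a site $u$ and a time, and go back to the last moment at which $z_u$ was written. At that moment $z$ and $\Phi(\omega)$ both satisfied \eqref{eq:sde} at $u$ with the same input. By \eqref{eq:onesite}, the error at $u$ was at most $\frac12e^{-R}\max_{B(u,R)}E$. Since then, $\omega$ has changed only outside $B(u,L)$. So $\Phi_u(\omega)$ has changed by at most $Ce^{-L/2}Q_u$, by Lemma \ref{lem:cone}(b). Lemma \ref{lem:cone}(a) now gives $E_u\le Ce^{-L/2}Q_u$. This holds for every sequence of accept or reject decisions, so it also applies to each proposed pair $(\omega',z')$.

The terms of $\tilde U$ outside $B(v_i,L+R)$ do not change at update $i$. All residuals at $u$ are bounded by $CQ_u$. Therefore
\[
\eta_i\le Ce^{-L/2}\sum_{u\in B(v_i,L+R)}Q_u^2+C\sum_{u\notin B(v_i,L+R)}e^{-|u-v_i|}q_{v_i}Q_u .
\]
Taking expectations gives $\E\eta_i\le CKe^{-L/3}\le CK^{-2}$.
\end{proof}

Let $\kappa=1/(2K)$. Let $P_v$ be the kernel that proposes as in step 3 and accepts with probability $(1-\kappa)\min\{1,e^{U(\omega)-U(\omega')}\}$. It is reversible for $\pi$. Given $y$, let $\mathbb S$ be the path law of the chain that starts from $\pi$ and applies $P_{v_1},\dots,P_{v_{Km}}$. Let $\mathbb A$ be the path law of the inputs of a-MwG, given $y$.

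\begin{lem}\label{lem:path}
We have $\E\,\KL(\mathbb A\|\mathbb S)\le Cm$. Moreover $(\omega^k,y)$ is tempered for each $k=0,\dots,K$, where $\omega^0$ is the initial draw.
\end{lem}
\begin{proof}
At update $i$, let $\tilde a$ be the acceptance probability of a-MwG. Let $a=\min\{1,e^{U(\omega)-U(\omega')}\}$ and $a_\kappa=(1-\kappa)a$. Then $|\tilde a-a|\le|\log\tilde a-\log a|\le\eta_i$. Using $\log s\le s-1$ and $1-a_\kappa\ge\kappa$, we get
\[
\tilde a\log\frac{\tilde a}{a_\kappa}+(1-\tilde a)\log\frac{1-\tilde a}{1-a_\kappa}\le\eta_i+2\kappa+\frac{\eta_i}\kappa .
\]
By Lemma \ref{lem:cache}, the mean of the right side is at most $C/K$. By \eqref{eq:sym} and $U\ge0$, we have $\KL(\mu\|\pi)\le\mu(U)$, and $\E\mu(U)\le Cm$ by \eqref{eq:res}. Apply the chain rule to the initial value, the proposals and the decisions, which together determine the path. This proves the first claim.

Jensen's inequality gives $\log(d\pi/d\mu)\le\mu(U)$. Hence $\KL(\nu_i\|\mu)\le\KL(\nu_i\|\pi)+\mu(U)$. Also $\KL(\nu_i\|\pi)\le\KL(\mathbb A\|\mathbb S)$. Now \eqref{eq:entineq} gives $\E\|\omega^k\|_V^2\le Cm$, which is the second claim because $o$ is uniform.
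\end{proof}

\begin{lem}\label{lem:stat}
Let $\delta_i=\TV(\nu_{i-1},\nu_i)+\TV(\nu_{i-1},\nu_{i-1}P_{v_i})$. Then $\sum_i\E\delta_i^2\le Cm$.
\end{lem}
\begin{proof}
Fix $y$ and write $P=P_{v_i}$. Let $\mathbb A_i$ be the joint law of the inputs $(\omega,\omega')$ before and after update $i$. Define
\[
\mathbb F_i=\nu_{i-1}(d\omega)P(\omega,d\omega'),\qquad\mathbb B_i=\nu_i(d\omega')P(\omega',d\omega),
\]
and put $\epsilon_i=\KL(\mathbb A_i\|\mathbb F_i)+\KL(\mathbb A_i\|\mathbb B_i)$. Under $\mathbb S$, the reversed path is a Markov chain with the same kernels in reverse order. Apply the chain rule in each direction of time, and then convexity. This gives $\sum_i\epsilon_i\le2\KL(\mathbb A\|\mathbb S)$.

As an operator on $L^2(\pi)$, $P$ satisfies $0\le P\le I$. Indeed, rejection contributes multiplication by a nonnegative function. Acceptance contributes, for fixed inputs off $v_i$, a multiple of the kernel $\min\{e^{-U(\omega)},e^{-U(\omega')}\}$. This kernel is positive semidefinite because $\min\{s,s'\}=\int_0^\infty1_{t<s}1_{t<s'}\,dt$.

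Let $a=(d\nu_{i-1}/d\pi)^{1/2}$ and $a'=(d\nu_i/d\pi)^{1/2}$. These are unit vectors, so
\[
4\langle a,Pa'\rangle\le\langle a+a',P(a+a')\rangle\le4-\|a-a'\|_{L^2(\pi)}^2 .
\]
The squared Hellinger distance between $\mathbb F_i$ and $\mathbb B_i$ is $2-2\langle a,Pa'\rangle$. Squared Hellinger distance is bounded by relative entropy, so this is at most $2\epsilon_i$ by the triangle inequality. Hence $\TV(\nu_{i-1},\nu_i)^2\le\|a-a'\|^2_{L^2(\pi)}\le4\epsilon_i$. Pinsker's inequality gives $\TV(\nu_i,\nu_{i-1}P)^2\le\epsilon_i$. So $\delta_i^2\le C\epsilon_i$, and Lemma \ref{lem:path} completes the proof.
\end{proof}

\begin{lem}\label{lem:equil}
Let $\ell\ge1$, and let $\log K\ge C\ell^{d+1}$ with $C$ large enough. Put $\Lambda=B(o,\ell)$ and $\Delta=B(o,\ell+\lceil8\log K\rceil)$. Let $k$ be uniform on $\{1,\dots,K\}$ and $X=((\omega^k)^{[\Delta]},y)$. Given all other variables, draw $\hat\omega$ from $\Gamma_\Lambda(X)$. Then
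\[
\TV\big(\Law(o,y,\omega^k_\Lambda),\Law(o,y,\hat\omega)\big)\le C/\ell .
\]
\end{lem}
\begin{proof}
Condition on $(o,k,y)$. Let $\alpha$ be the law of $\omega^k_\Delta$, and let $\hat\alpha$ be the law of $(\hat\omega,\omega^k_{\Delta\setminus\Lambda})$. It suffices to prove $\E\,\TV(\alpha,\hat\alpha)\le C/\ell$. For $v\in\Lambda$, define a kernel $P_v^\Delta$ on the inputs in $\Delta$ in the same way as $P_v$, with energy $U(\omega^{[\Delta]})$. Let $\Pi$ be the product of these kernels over $v\in\Lambda$, in any order. It does not move $\omega_{\Delta\setminus\Lambda}$, and $\hat\alpha\Pi=\hat\alpha$.

\emph{Step 1: $\alpha$ is nearly invariant.} Let $\delta(u)$ be the value of $\delta_i$ at the update of $u$ in sweep $k$. The marginal on $\Delta$ changes only at updates inside $\Delta$. So throughout sweep $k$ it stays within $\sum_{u\in\Delta}\delta(u)$ of $\alpha$. Comparing with the state just before the update of $v$, we obtain
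\[
\TV(\alpha P_v^\Delta,\alpha)\le3\sum_{u\in\Delta}\delta(u)+\tau_v .
\]
Here $\tau_v$ is the mean absolute difference between the acceptance probabilities of $P_v$ and $P_v^\Delta$ at that state.

At every site, that state agrees with $\omega^{k-1}$ or with $\omega^k$, so it is tempered. Apply Lemma \ref{lem:bdry}(b) to the sets $\{v\}$ and $\Delta^c$, for which $D\le C/K$. This gives $\E\tau_v\le CK^{-1/2}$. Since $o$ and $k$ are uniform, Lemma \ref{lem:stat} gives $\E\delta(o+u)\le CK^{-1/2}$ for each $u$. By telescoping,
\begin{equation}\label{eq:nearinv}
\E\,\TV(\alpha\Pi,\alpha)\le C|\Lambda||\Delta|K^{-1/2}\le CK^{-1/3}.
\end{equation}

\emph{Step 2: a minorization.} For inputs $\omega_\Delta$, define
\[
\mathcal E(\omega_\Delta)=\sum_{v\in\Lambda}\sum_we^{-|v-w|/2}\big(1+\|\omega^{[\Delta]}_w\|^2+|y_w|^2\big),\qquad\mathcal S=\{\mathcal E\le\ell|\Lambda|\}.
\]
Temperedness, Lemma \ref{lem:bdry}(a) and Markov's inequality give $\E[\alpha(\mathcal S^c)+\hat\alpha(\mathcal S^c)]\le C/\ell$. Suppose that $\Pi$ proposes the values $\zeta$ and accepts all of them. By \eqref{eq:res}, the absolute energy changes along the way sum to at most $C\mathcal E+C\|\zeta\|^2_\Lambda$. So from any point of $\mathcal S$, the law of the new inputs on $\Lambda$ dominates the measure
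\[
2^{-|\Lambda|}e^{-C\ell|\Lambda|}e^{-C\|\zeta\|_\Lambda^2}\mu_\Lambda(d\zeta).
\]
By Jensen's inequality, its mass $\rho$ is at least $e^{-C\ell^{d+1}}$.

\emph{Step 3: contraction.} The laws $\alpha$ and $\hat\alpha$ have the same marginal on $\Delta\setminus\Lambda$. Condition on those inputs, and let $t$ be the total variation distance between the two conditional laws. The positive and negative parts of their difference each have mass $t$. Each gives $\mathcal S$ a mass of at least $t-s$, where $s$ is the sum of the two conditional probabilities of $\mathcal S^c$. By Step 2, the distance after applying $\Pi$ is at most $t-\rho(t-s)$. Integrating gives
\[
\TV(\alpha\Pi,\hat\alpha)\le(1-\rho)\TV(\alpha,\hat\alpha)+\rho[\alpha(\mathcal S^c)+\hat\alpha(\mathcal S^c)].
\]
By the triangle inequality and \eqref{eq:nearinv}, $\E\,\TV(\alpha,\hat\alpha)\le Ce^{C\ell^{d+1}}K^{-1/3}+C/\ell$. The assumption on $K$ makes this at most $C/\ell$.
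\end{proof}

\subsection*{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{thm:cal}]
Take $\ell=r^{2d+4}$, so that $\ell^{d+1}=r^p$, and use the notation of Lemma \ref{lem:equil}. Let $\omega^\circ$ equal $\hat\omega$ on $\Lambda$ and $\omega^*$ elsewhere. Condition on $o$, $k$, $y$, the run and $\omega^*_{\Lambda^c}$. Then $\omega^\circ_\Lambda$ has law $\Gamma_\Lambda(X)$. Since the data come from the model, $\omega^*_\Lambda$ has law $\Gamma_\Lambda(\omega^*,y)$. Apply Lemma \ref{lem:bdry}(c) with $A=\Lambda^c$, for which $D\le C|\Lambda|/\ell$. By data processing,
\begin{equation}\label{eq:joint}
\KL\big(\Law(o,\omega^\circ,y)\,\|\,\Law(o,\omega^*,y)\big)\le C|\Lambda|\ell^{-1/2}.
\end{equation}

The bijection $(\omega,y)\mapsto(\omega,y-g(\omega))$ sends the law of $(\omega^*,y)$ to the product measure $\mu\otimes\mathcal N(0,I)$. Let $\xi^\circ=y-g(\omega^\circ)$. The left side of \eqref{eq:joint} therefore equals
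\[
\E\,\KL\big(\Law(\omega^\circ\mid o)\|\mu\big)+\E\,\KL\big(\Law(\xi^\circ\mid o,\omega^\circ)\|\mathcal N(0,I)\big).
\]
The balls of radius $2r$ can be split into at most $Cr^d$ families of disjoint balls. Apply superadditivity to each family. Let $v$ be uniform in $\Lambda$, and write $B=B(v,r)$ and $B'=B(v,2r)$. We obtain
\begin{multline*}
\E\,\KL\big(\Law(\omega^\circ_{B'}\mid o,v)\|\mu_{B'}\big)+\E\,\KL\big(\Law(\xi^\circ_B\mid o,v,\omega^\circ)\|\mathcal N(0,I)\big)\\
\le Cr^d\ell^{-1/2}=Cr^{-2}.
\end{multline*}

Start from the law of $(o,v,\omega^\circ_B,y_B)$, where $y_B=g_B(\omega^\circ)+\xi^\circ_B$, and make three changes.
\begin{enumerate}
\item Replace $\xi^\circ_B$ by an independent standard Gaussian vector. By Pinsker's inequality this costs $C/r$ in total variation.
\item Replace $g_B(\omega^\circ)$ by $g_B((\omega^\circ)^{[B']})$. This shifts the mean of a Gaussian vector. By Lemma \ref{lem:bdry}(a), $\E\|\omega^\circ_{v+u}\|^2\le C$ for each $u$. So by Lemma \ref{lem:cone} the cost is at most $Cr^de^{-r/2}\le C/r$.
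\item Replace $\omega^\circ_{B'}$ by a draw from $\mu_{B'}$. This costs $C/r$.
\end{enumerate}
The same final law is reached from that of $(o,v,\omega^*_B,y_B)$ by the second change alone. Hence these two laws are within $C/r$.

The probability that $B\not\subset\Lambda$ is at most $Cr/\ell$. So Lemma \ref{lem:equil} lets us replace $\omega^\circ_B$ by $\omega^k_B$ at cost $C/r$. Finally, $v$ is uniform on $V$ and independent of $(\omega^k,\omega^*,y)$. Discarding $o$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $j\ge2$ let $r_j=K_{j-1}^2$. By \eqref{eq:schedule}, there is $j_0\le C$ such that two facts hold for all $j\ge j_0$. First, Theorem \ref{thm:cal} applies to run $j$ with radius $r_j$. Second, the distance \eqref{eq:range} is at most $r_j/2$ for every run $i<j$.

Put $e^j_v=\bar\varphi^j_v-\psi_v^{r_j}$. We claim that
\begin{equation}\label{eq:orth}
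\frac1m\sum_v\big|\E\,e_v^ie_v^j\big|\le\frac C{r_j}\qquad\text{for }j_0\le i<j .
\end{equation}
Let $\varphi'_v(\omega)=\varphi_v(\omega^{[B(v,r_j/2)]})$. By Lemmas \ref{lem:cone} and \ref{lem:path}, the site average of $\E|\varphi_v-\varphi_v'|$ is at most $C/r_j$, both at the truth and at any sample of any run. So we may replace $\varphi$ by $\varphi'$ in $\bar\varphi^i$ and $\bar\varphi^j$. After this replacement, $M_v=\E[e^i_v\mid y]$ is a function of $y_{B(v,r_j)}$, and $|M_v|\le2$. The runs are independent given $y$, so
\[
\E\,e^i_ve^j_v=\E\big[M_v\big(\varphi'_v(\omega^{j,k})-\psi_v^{r_j}\big)\big],
\]
where $k$ is uniform on $\{1,\dots,K_j\}$. The integrand is a bounded function of the sample and the data on $B(v,r_j)$. By Theorem \ref{thm:cal}, we may replace $\omega^{j,k}$ by $\omega^*$ at an average cost of $C/r_j$. We may then restore $\varphi$ at the same cost. What remains is $\E[M_v(\varphi_v(\omega^*)-\psi_v^{r_j})]$, which is zero by the definition of $\psi^{r_j}_v$. This proves \eqref{eq:orth}.

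Let $j_1$ be the first $j\ge j_0$ with $r_j\ge r$. Then $j_1\le C+\log^*r$. If $j_1>J$ the theorem is trivial, because its left side is at most $2$. Otherwise, write
\[
\hat\varphi^J-\pi(\varphi)=\frac1J\sum_{j<j_1}\big(\bar\varphi^j-\pi(\varphi)\big)+\frac1J\sum_{j=j_1}^J\big(\psi^{r_j}-\pi(\varphi)\big)+\frac1J\sum_{j=j_1}^Je^j .
\]
The first term has norm at most $2j_1/J$. The variable $\psi_v^{r_j}$ is the projection of $\pi(\varphi_v)$ on a space that contains $\psi_v^r$. So the second term has norm at most $\tn{\psi^r-\pi(\varphi)}_\cO$. By \eqref{eq:orth}, the squared norm of the third term is at most $J^{-2}(4J+C\sum_jj/r_j)\le C/J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hom}]
On $\mathbb Z^d$, the right side of \eqref{eq:sde} is almost surely a contraction for the norm $\sup_ue^{-|u|}\|x_u\|_\beta$. So the infinite system has a stationary solution $x^\infty$, with $\E\|x^\infty_u\|^2\le C$.

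Identify $V$ with a cube of side $N$ in $\mathbb Z^d$ that has $\cO$ at its center. Drive both systems with the same inputs on this cube. They satisfy the same equations, except within distance $R$ of its boundary. Apply Lemma \ref{lem:cone}(a) to $E_u=\|x_u-x_u^\infty\|_\beta$, with $a_u=E_u$ at those boundary sites and $a_u=0$ elsewhere. For $v\in\cO$, the two versions of $g_v$, and those of $\varphi_v$, then differ by at most $CN^de^{-\sqrt N/2}$ in $L^2$. The observation noise is Gaussian, so the two joint laws of the inputs and $y_\cO$ are $o(1)$ apart in total variation. Thus any $[-1,1]$-valued estimator of $\varphi_v$ based on $y_\cO$ has the same risk in both systems, up to a term $o(1)$ that is uniform in the estimator, $v$ and $\cO$.

It follows that the risk of $\psi^r_v$ is $\cR_r+o(1)$ whenever $B(v,r)\subset\cO$. The risk of $\pi(\varphi_v)$ is at least $\cR_\infty-o(1)$, and at most that of $\psi_v^{r'}$ for any $r'$. Martingale convergence gives $\cR_r\downarrow\cR_\infty$. By orthogonality, for each fixed $r$ and uniformly in $\cO$,
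\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\frac1{|\cO|}\sum_{v\in\cO}\E\big(\psi_v^r-\pi(\varphi_v)\big)^2=\cR_r-\cR_\infty .
\end{equation}

Given $\epsilon>0$, choose $r_0$ and $N_0$ so that the average in \eqref{eq:limit} is at most $\epsilon$ for $r=r_0$ and all $N\ge N_0$. This average decreases in $r$ and vanishes when $r\ge N$. So for $r=\max\{r_0,N_0\}$ it is at most $\epsilon$ for all $N$. Apply Theorem \ref{thm:main} with this $r$, and use $|\cO|\ge2^{-d}m$. We get $\limsup_J\mathrm{Err}(J)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undec}]
\emph{The model.} Choose $G$ for $\delta=0.01$ in Lemma \ref{lem:sync}, and large enough that $\E\,\sat(\theta_0)^2\ge0.9$. Put a spin field $\theta$ on all sites, and let $\varphi_v=\sat(\theta_v)$. Add static coordinates $\alpha_v$ and $\gamma_v$ for each site, and $\eta_e$ for each edge.

A \emph{symbol} is a tile that is either marked or unmarked. Number the symbols $a=1,2,\dots$, and let $\chi_a(t)=\max\{0,1-2|t-a|\}$. The site $v$ \emph{carries} $a$ if $\chi_a(\alpha_v)>0$. A site carries at most one symbol. For each $a$, give $v$ an output with signal $\chi_a(\alpha_v)$.

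Also give $v$ a \emph{parity output}. Its signal is zero unless $v$ and its four neighbors all carry symbols and the tile at $v$ is not blank. In that case it is the product of the following factors:
\begin{itemize}
\item the five values $\chi_a(\alpha_u)$ of the symbols carried by $v$ and its neighbors;
\item $\sat(\eta_e)$, for each edge $e$ from $v$ to a neighbor whose tile is not blank;
\item $\sat(\gamma_v)$, if the tile at $v$ fails to match one of its neighbors;
\item $\sat(\theta_v)$, if the symbol at $v$ is marked.
\end{itemize}
This signal is a sum, over five-tuples of symbols, of products of bounded piecewise linear functions. So it is Lipschitz and computable from the tile set.

\emph{No finite tiling.} Condition on $\alpha$, $\theta$, $|\eta|$ and $|\gamma|$. Let $F$ be a finite nonempty set of sites with nonzero parity signals, and multiply the signs of these signals. Suppose that no $\sgn(\eta_e)$ or $\sgn(\gamma_v)$ occurs an odd number of times. Then every neighbor of $F$ outside $F$ is blank, and all tiles in $F$ match their neighbors. Extending by blanks would give a finite tiling. So every such product has mean zero, and the signs of the nonzero parity signals are independent and uniform. The sizes of these signals depend on $\theta$ only through $|\theta|$. Hence $(\theta,y)$ and $(-\theta,y)$ have the same law. It follows that $\E[\varphi_0\mid y]=0$ and $\cR_\infty\ge0.9$.

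\emph{A finite tiling.} Let its set of non-blank positions be $F\ni0$, and mark only the origin. This prescribes a symbol at every site. Define $D_u$ as the product of two groups of observations. The first consists of the parity observations at $u+v$ for $v\in F$. The second consists of the observations at $u+v$ of the symbol prescribed at $v$, for all $v$ in or adjacent to $F$.

Condition on $\theta$ and the edge observations. The noises in $D_u$ are independent and centered. The product of the signals vanishes unless the prescribed pattern occurs, and in that case each $\sat(\eta_e)$ that appears is squared. So $D_u$ has conditional mean $c\,\sat(\theta_u)$, for a constant $c>0$. The $D_u$ have bounded conditional variances and are conditionally independent beyond a fixed distance. Summing over the central square of Lemma \ref{lem:sync}, we find that
\[
\sum_u\hat\theta_uD_u-c\sum_u\hat\theta_u\,\sat(\theta_u)
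\]
is $O(w)$ in $L^2$. Hence the first sum has sign $t$ with probability tending to one as $w\to\infty$. So $\varphi_0$ can be guessed exactly with probability at least $1-2\delta$, and $\cR_\infty\le8\delta\le0.1$.

\emph{No computable bound.} Suppose that a radius $r$ sufficient for error $0.1$ could be computed from the tile set. By \eqref{eq:limit} and the optimality of $\psi^r$, we would have $\cR_r\le\cR_\infty+0.1$. So $\cR_r\le0.2$ if there is a finite tiling, and $\cR_r\ge0.9$ otherwise. But $\cR_r$ involves only finitely many Gaussian variables and explicit bounded Lipschitz signals, so quadrature computes it to any precision. This contradicts Kari's theorem. By \eqref{eq:range}, a computable bound on $J$ would give a computable radius.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lpn}]
\emph{The model.} Fix a small $\delta>0$. Choose $G$ as in Lemma \ref{lem:sync}, and so large that each output below fails with probability at most $\delta/2$. Let $M=100k$, $w=k^3$ and $N=(M+4)w$. The class has one problem for each $A\in\mathbb F_2^{M\times k}$.

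Place an $M\times k$ array of cells of side $w$ in the torus. For large $k$ it covers a fraction at least $1/200$ of the sites. For each cell $(i,j)$, put two spin fields $S_{ij}$ and $P_{ij}$ on the concentric square of side $5w$. Every site belongs to at most $50$ fields, so $b$ is bounded. Let $\varphi_u=\sat(\theta_u^{S_{ij}})$ for $u$ in cell $(i,j)$, and $\varphi_u=0$ outside the cells.

Cell $(i,j)$ has the following \emph{gates}, which are sets of fields. The first is $\{S_{ij},S_{i-1,j}\}$, present when $i\ge2$. The second is $\{P_{ij},P_{i,j-1},S_{ij}\}$, where $P_{i,j-1}$ is omitted if $j=1$ and $S_{ij}$ is omitted if $A_{ij}=0$. At each site $u$ of the cell, each gate has an output with signal $G\prod_Y\sat(\theta_u^Y)$, the product being over its fields. The sign patterns $(t_Y)$ with product $+1$ over every gate are exactly
\[
t^s_{S_{ij}}=(-1)^{s_j},\qquad t^s_{P_{ij}}=(-1)^{\sum_{j'\le j}A_{ij'}s_{j'}},\qquad s\in\mathbb F_2^k .
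\]

Let $\chi$ be the standard normal distribution function, followed by the piecewise linear map that sends $0,\frac18,1$ to $-1,0,1$. For a standard Gaussian $\alpha$, the variable $\chi(\alpha)$ is negative with probability $1/8$. Its absolute value is uniform on $[0,1]$ and independent of its sign. For each $i$, fix a site $u_i$ in cell $(i,k)$. Give it a new static coordinate $\alpha_i$ and a \emph{label} output with signal
\[
G\,\sat(\theta^{P_{ik}}_{u_i})\,\sat(\chi(\alpha_i)).
\]
Define $e_i\in\mathbb F_2$ by $\sgn\chi(\alpha_i)=(-1)^{e_i}$. Unused coordinates have zero drift. In the rest of the proof, $A$ is uniform and $k$ is large.

\emph{The data nearly determine $\varphi_u$.} Apply Lemma \ref{lem:sync} to each field $Y$, obtaining $\hat\theta^Y$ and an unknown sign $t_Y$. With probability $1-O(k^2/w)$, every field has at most $\delta w^2$ bad sites and every gate has at most $\delta w^2$ failed outputs. On this event, multiply the sign of each gate observation by $\prod_Y\hat\theta_u^Y$, and take the majority over the cell. This yields the product of the $t_Y$ over each gate. After multiplying the $\hat\theta^Y$ by known signs, we may therefore assume that $t=t^s$ for an unknown $s$.

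The sign of label $i$ times $\hat\theta^{P_{ik}}_{u_i}$ is $(-1)^{(As)_i+e_i}$, unless $u_i$ is bad or the label fails. By Markov's inequality and the law of large numbers, these bits are within relative Hamming distance $0.14$ of $As$, with probability at least $1-200\delta-o(1)$. By Hoeffding's inequality and a union bound, $As'$ has relative weight above $0.3$ for all $s'\ne0$, with probability $1-o(1)$. Exhaustive search then finds $s$. So for each $u$ in a cell, $\varphi_u$ can be guessed exactly from $(A,y)$ with probability at least $1-202\delta$. This gives $\E(\varphi_u-\pi(\varphi_u))^2\le808\delta$.

Suppose an algorithm has error at most $\epsilon_0$ on every problem in the class. For a uniform site $u$ of the array, $\E(\hat\varphi_u-\varphi_u)^2\le2(200\epsilon_0^2+808\delta)$. For small enough $\delta$ and $\epsilon_0$, it follows that $\sgn\hat\varphi_u=\sgn\varphi_u$ with probability at least $0.9$.

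\emph{The reduction.} Let $(A',c')$ be an instance as in Assumption \ref{asu:lpn}. Insert a uniform column $a$ at a uniform position $j$ to obtain $A$. Choose a uniform bit $s_j$, and set $c=c'+s_ja$. Draw standard Gaussian fields $\tilde\theta^Y$, and generate all edge and gate observations from them. Generate label $i$ with the signal
\[
G\,\sat(\tilde\theta^{P_{ik}}_{u_i})\,(-1)^{c_i}\sat(\upsilon_i),
\]
where the $\upsilon_i$ are independent and uniform on $[0,1]$. Run the algorithm on these data. Pick a uniform site $u$ in column $j$ of the array, lying in cell $(i,j)$ say. Accept if
\[
\sgn(\hat\varphi_u)\,\sgn(\tilde\theta_u^{S_{ij}})=(-1)^{s_j},
\]
with the convention $\sgn(0)=1$. All real variables can be sampled to the required precision in polynomial time, with negligible statistical error.

If $c=As+e$, the simulated data have the law \eqref{eq:obs}, with true fields $\theta^Y=t^s_Y\tilde\theta^Y$. The site $u$ is uniform in the array and independent of $(A,\theta,y)$. So the test accepts with probability at least $0.9-o(1)$. If $c'$ is uniform, then $(A,c,j)$ is independent of $s_j$, and the test accepts with probability $1/2$. This contradicts Assumption \ref{asu:lpn}.
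\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMMSS} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. Math. Stat. Learn. 1 (2018).
\bibitem{AIK} B. Applebaum, Y. Ishai, E. Kushilevitz. Cryptography by cellular automata or how fast can complexity emerge in nature? Innovations in Computer Science (2010).
\bibitem{ALZ} F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
\bibitem{ARZ} F. Ascolani, G. O. Roberts, G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.
\bibitem{BFKL} A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO (1993).
\bibitem{CLT} T. Cui, S. Liu, X. T. Tong. Stein's method for marginals on large graphical models. arXiv:2410.11771.
\bibitem{DKLP} E. Dennis, A. Kitaev, A. Landahl, J. Preskill. Topological quantum memory. J. Math. Phys. 43 (2002).
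\bibitem{EM} A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.
\bibitem{Geo} H.-O. Georgii. Gibbs Measures and Phase Transitions. De Gruyter (1988).
\bibitem{GPV} M. Z. Guo, G. C. Papanicolaou, S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. Comm. Math. Phys. 118 (1988).
\bibitem{Hol} R. Holley. Free energy in a Markovian model of a lattice spin system. Comm. Math. Phys. 23 (1971).
\bibitem{Kari} J. Kari. Reversibility and surjectivity problems of cellular automata. J. Comput. System Sci. 48 (1994).
\bibitem{LRS} E. Lelarasmee, A. Ruehli, A. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. IEEE Trans. CAD 1 (1982).
\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.
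\bibitem{LT} Q. Liu, X. T. Tong. Accelerating Metropolis-within-Gibbs sampler with localized computations of differential equations. arXiv:1906.10541.
\bibitem{MTM} M. Morzfeld, X. T. Tong, Y. M. Marzouk. Localization for MCMC: sampling high-dimensional posterior distributions with local structure. J. Comput. Phys. 380 (2019).
\bibitem{NS} C. M. Newman, D. L. Stein. Metastate approach to thermodynamic chaos. Phys. Rev. E 55 (1997).
\bibitem{RvH1} P. Rebeschini, R. van Handel. Can local particle filters beat the curse of dimensionality? Ann. Appl. Probab. 25 (2015).
\bibitem{RvH2} P. Rebeschini, R. van Handel. Phase transitions in nonlinear filtering. Electron. J. Probab. 20 (2015).
\bibitem{SMG} G. Scarpa, A. Moln\'ar, Y. Ge, J. J. Garc\'ia-Ripoll, N. Schuch, D. P\'erez-Garc\'ia, S. Iblisdir. Projected entangled pair states: fundamental analytical and numerical limitations. Phys. Rev. Lett. 125 (2020).
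\bibitem{TMM} X. T. Tong, M. Morzfeld, Y. M. Marzouk. MALA-within-Gibbs samplers for high-dimensional distributions with sparse conditional structure. SIAM J. Sci. Comput. 42 (2020).
\end{thebibliography}

\end{document}
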